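# Poisson kernel without Wigner–Dyson statistics: what the scattering matrix of a cavity reveals about its levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the statistics of the scattering matrix $S$ of a cavity with $N$ channels determines the statistics of its energy levels. The Hamiltonian is an $M\times M$ random matrix with an orthogonally, unitarily, or symplectically invariant density ($\beta=1,2,4$). Brouwer showed that the Lorentzian ensemble yields the Poisson kernel for $S$. For each $\beta$, each fixed $N$, and all large $M$, we construct ensembles which yield exactly the same Poisson kernel, at every energy and for every coupling to the leads, but whose two-level correlation function tends to a limit different from that of Wigner and Dyson. More generally, the joint distributions of $S$ at $k$ energies determine the $k$-level correlation function already for $N=1$, while for no fixed $N$ do they determine the limiting $(k+1)$-level function. For $\beta=2$ and $k=1$, the two-level function is determined if and only if $M<2N$.

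## I. Introduction

Random-matrix theory makes two standard predictions for a chaotic cavity. The levels of the closed cavity have Wigner–Dyson correlations, and the scattering matrix of the open cavity is distributed according to the Poisson kernel [1,2],

$$P(S)\propto|\det(1-\bar S^\dagger S)|^{-(\beta N+2-\beta)}. \tag{1.1}$$

Brouwer [3] derived both from the Lorentzian ensemble of Hamiltonians, which gives Eq. (1.1) for every $M\ge N$ and Wigner–Dyson correlations for $M\to\infty$. Later work addressed the universality of Eq. (1.1) for large $M$. It was proved for a broad class of invariant ensembles with $\beta=2$ in Ref. [4], and partial results for $\beta=1$ were obtained in Ref. [5].

Here we ask the converse question. Suppose that an invariant ensemble gives exactly the same distribution of $S$ as the Lorentzian ensemble, at every energy and for every coupling to $N$ channels. Must its levels have Wigner–Dyson correlations?

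The closest earlier results concern two extreme cases. For $N=1$ the answer is no: Mello [6] and Aizenman and Warzel [7] showed that a diagonal element of the resolvent has a Cauchy distribution for any stationary spectrum, with or without level repulsion. Their argument uses analyticity in the energy and does not give the distribution of a matrix block. At the other extreme, the laws of *all* finite corners of an infinite invariant matrix determine the law of its rescaled extreme eigenvalues [8]. For a resolvent, the extreme eigenvalues describe the levels nearest to the energy. One might therefore expect that sufficiently many channels determine at least the two-level function.

We show that no fixed number of channels does, in any of the three symmetry classes. What matters is the number of energies at which $S$ is observed jointly. With $k$ energies, one channel determines the $k$-level function. This part is elementary, and extends the known relation between impedance correlations and level correlations [9]. Our main result is that the $(k+1)$-level function can be changed, by an amount that survives the limit $M\to\infty$, without changing any $k$-energy distribution of the $N$-channel scattering matrix. Point processes which imitate the sine process in another sense, against band-limited test functions, were constructed in Ref. [10].

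Section II contains the definitions and the theorems. In Sec. III we find a rearrangement of finitely many levels which the scattering matrix cannot detect. In Sec. IV we carry it out throughout the spectrum. Section V locates the threshold $M=2N$ for $\beta=2$, and Sec. VI is the conclusion.

## II. Equivalent ensembles

By an *ensemble* we mean a probability density on the $M\times M$ hermitian matrices with real, complex, or real quaternion elements, invariant under orthogonal, unitary, or symplectic conjugation. The eigenvectors are then uniformly distributed and independent of the levels $E_1,\dots,E_M$ (Kramers pairs are counted once). Any symmetric probability density of the levels defines an ensemble. For an $M\times N$ coupling matrix $W$ with elements of the same kind, $N\le M$, the scattering matrix is

$$S(\epsilon)=\frac{1+i\pi K(\epsilon)}{1-i\pi K(\epsilon)},\qquad K(\epsilon)=W^\dagger(H-\epsilon)^{-1}W. \tag{2.1}$$

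Two ensembles are called *$(N,k)$-equivalent* if they give the same joint distribution of $S(\epsilon_1),\dots,S(\epsilon_k)$, for every such $W$ and all distinct real $\epsilon_1,\dots,\epsilon_k$.

We take the Lorentzian ensemble with width one and center zero,

$$P(H)\propto\det(1+H^2)^{-(\beta M+2-\beta)/2}.$$

By Ref. [3], every ensemble which is $(N,1)$-equivalent to it gives the Poisson kernel for all $W$ of rank $N$.

We unfold the levels by $s_j=(M/\pi)\arctan E_j$, regarded as points on a circle of length $M$. The correlation function $R_j$ is the density of ordered $j$-tuples of distinct unfolded levels. In the Lorentzian ensemble the $s_j$ have the density of the circular ensemble [3],

$$P(\{s_j\})\propto\prod_{j<j'}|\sin(\pi(s_j-s_{j'})/M)|^\beta. \tag{2.2}$$

Its correlation functions converge locally uniformly, as $M\to\infty$, to the Wigner–Dyson functions $R_j^{\rm WD}$ [11].

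**Theorem 1.** *Let $\beta\in\{1,2,4\}$ and $N,k\ge1$.*

*(a) Two $(1,k)$-equivalent ensembles with $M\ge k$ have the same $R_1,\dots,R_k$.*

*(b) Let $O$ be a non-empty, open, translation-invariant subset of $\{s_0<\dots<s_k\}$. There is a smooth, symmetric, translation-invariant function $g\not\equiv0$, supported in $O$ and its permutations, with the following property. For every sufficiently large $M$ there is an ensemble which is $(N,k)$-equivalent to the Lorentzian ensemble, whose unfolded levels have a translation-invariant distribution, and for which*

$$\lim_{M\to\infty}R_{k+1}=R_{k+1}^{\rm WD}+g\qquad\text{locally uniformly.} \tag{2.3}$$

*(c) Let $k=1$ and $O=\{s_0<s_1\}$, and regard $g$ as a function of $s=s_1-s_0$. Given any even, bounded, compactly supported function $f$ which is not zero almost everywhere, one can choose $g$ with $\int fg\,ds\ne0$.*

Part (c) says that no such two-level statistic is fixed by the Poisson kernel. For example, $f(s)=\max(L-|s|,0)$ shows that the number variance is not fixed at any given length $L$.

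For the second theorem, call an ensemble *smooth* if its level density is the Lorentzian one multiplied by a function that is bounded together with each of its derivatives. We write $\rho_2(E,E')$ for the two-level function before unfolding.

**Theorem 2.** *Let $\beta=2$ and $M\ge N$.*

*(a) If $M<2N$, any two $(N,1)$-equivalent ensembles have the same $\rho_2$.*

*(b) For any $M$, the two-level functions of two smooth $(N,1)$-equivalent ensembles differ by $O((E-E')^{2N})$ as $E'\to E$.*

*(c) If $M\ge2N$, there is a smooth ensemble, $(N,1)$-equivalent to the Lorentzian ensemble, for which this difference has order exactly $(E-E')^{2N}$ at a prescribed energy $E$.*

Both theorems use a criterion for equivalence that involves only the levels. Put $\theta=\beta/2$. For hermitian $N\times N$ matrices $A_1,\dots,A_k$, let $\alpha_1(x),\dots,\alpha_N(x)$ be the eigenvalues of $\sum_eA_e/(x-\epsilon_e)$. Using principal powers, define

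$$h(x)=\prod_{l=1}^N(1-i\alpha_l(x))^{-\theta}. \tag{2.4}$$

**Property 1:** Two ensembles are $(N,k)$-equivalent if and only if they give the same average $\langle\prod_jh(E_j)\rangle$ for every function of the form (2.4).

For $k=1$ these averages appear in Refs. [4,5], where $W$ is Gaussian. The appendix shows that they also control fixed $W$, exactly and at finite $M$.

We need the differential equation of $h$. With $Q(x)=\prod_e(x-\epsilon_e)$ one has

$$\prod_l(1-i\alpha_l(x))=\frac{Z(x)}{Q(x)^N},\qquad Z(x)=\prod_{l=1}^{kN}(x-z_l),$$

for certain complex $z_l$. This holds for $\beta=4$ too, since the elementary symmetric functions of the eigenvalues are homogeneous polynomials in the matrix elements. The left side has modulus at least one, so any real $z_l$ is one of the $\epsilon_e$. Away from the $\epsilon_e$, the function $h$ is a continuous branch of $(Q^N/Z)^\theta$, and therefore

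$$h'=\theta uh,\qquad u(x)=\sum_{e=1}^k\frac N{x-\epsilon_e}-\sum_{l=1}^{kN}\frac1{x-z_l}. \tag{2.5}$$

At $\epsilon_e$, the function $h$ is smooth if $A_e=0$ and otherwise vanishes as a positive power of the distance. At infinity it is smooth in $1/x$. In particular $h$ is absolutely continuous.

We end this section with the proof of Theorem 1(a). Take $N=1$ and $W^\dagger W=t$. Then $K(z)=t\sum_j\xi_j/(E_j-z)$, where the weights $\xi_j>0$ are exchangeable, sum to one, and are independent of the levels. The function $S(z)-1$ is bounded and analytic in the upper half-plane, so it is the Poisson integral of its values on the real line. The $k$-energy distributions therefore determine the average of any product of $k$ factors $S(z_e)-1$ or their complex conjugates.

Dividing by $t^k$ and letting $t\to0$, we obtain $\langle\prod_e\sum_j\xi_j/(E_j-z_e)\rangle$ for all non-real $z_e$. This is the Stieltjes transform of a probability measure on $\mathbb R^k$, and determines that measure. On tuples of distinct points the measure equals $\langle\xi_1\cdots\xi_k\rangle$ times the $k$-level function. The lower correlation functions follow by integration.

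## III. Invisible rearrangement of levels

We look for a signed density of finitely many levels against which every product $\prod h$ integrates to zero. It will be obtained from a polynomial identity for the values of $u$.

### A. Polynomial identity

Put

$$m=k(k+1)N+1,\qquad n=km,\qquad d=(k+1)n.$$

Take $d$ distinct real points $x_{aj}$, arranged in groups $a=0,\dots,k$ of $n$ points each. Divide each group into $m$ subgroups of $k$ points. Let $\omega_{ac}(w)$ be the monic polynomial of degree $k$ which vanishes on subgroup $c$ of group $a$, and let $\omega_a=\prod_c\omega_{ac}$.

Attach a variable $u_{aj}$ to each point, and for a rational function $f$ write

$$\mathcal T(f)=\sum_{a,j}u_{aj}\operatorname{Res}_{x_{aj}}f.$$

Define

$$\Phi(f_1,\dots,f_m)=\sum_{\mathcal P}\prod_{B\in\mathcal P}(-1)^{|B|-1}(|B|-1)!\;\mathcal T\Big(\prod_{c\in B}f_c\Big), \tag{3.1}$$

where $\mathcal P$ runs over the set partitions of $\{1,\dots,m\}$. This is Frobenius's formula for higher characters. Its generating function, used below, is familiar from Ref. [12]. Finally, summing over permutations $\sigma_1,\dots,\sigma_m$ of $\{0,\dots,k\}$, set

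$$F(x,u)=\sum_{\sigma_1,\dots,\sigma_m}\Big(\prod_c\operatorname{sgn}\sigma_c\Big)\prod_{a=0}^k\Phi\Big(\frac{w^{\sigma_1(a)}}{\omega_{a1}(w)},\dots,\frac{w^{\sigma_m(a)}}{\omega_{am}(w)}\Big). \tag{3.2}$$

The coefficients of $F$ are real and smooth as long as the points are distinct. Different blocks in Eq. (3.1) involve disjoint sets of poles, so $F$ has degree at most one in each $u_{aj}$. Since $\Phi$ has no constant term, every monomial of $F$ contains a variable from each group.

The part of $F$ of lowest degree, $k+1$, comes from the partitions with one block. As $m$ is odd, it equals

$$[(m-1)!]^{k+1}\sum_{j_0,\dots,j_k}\Delta(x_{0j_0},\dots,x_{kj_k})^m\prod_{a=0}^k\frac{u_{aj_a}}{\omega_a'(x_{aj_a})}, \tag{3.3}$$

where $\Delta$ denotes the Vandermonde determinant.

We claim that

$$F(x,u)=0\quad\text{if }u_{aj}=u(x_{aj}), \tag{3.4}$$

for every function $u$ of the form (2.5) whose $\epsilon_e$ and $z_l$ avoid the points $x_{aj}$.

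The functions $f$ that occur in Eq. (3.2), and their products, are bounded at infinity, while $u(w)=O(w^{-2})$. The residues of $fu$ therefore sum to zero, which gives

$$\mathcal T(f)=\sum_lf(z_l)-N\sum_ef(\epsilon_e).$$

By the exponential formula, $\Phi(f_1,\dots,f_m)$ is the coefficient of $t_1\cdots t_m$ in

$$\prod_{l=1}^{kN}\Big(1+\sum_ct_cf_c(z_l)\Big)\prod_{e=1}^k\Big(1+\sum_ct_cf_c(\epsilon_e)\Big)^{-N}.$$

Hence $\Phi$ is a linear combination of products $f_1(w_1)\cdots f_m(w_m)$, with coefficients independent of the $f_c$. Each factor containing a $z_l$ is of first degree in the $t_c$. In every product, therefore, all but at most $kN$ of the arguments $w_c$ belong to $\{\epsilon_1,\dots,\epsilon_k\}$.

Insert this expansion in each of the $k+1$ factors of Eq. (3.2) and sum over the permutations. The result is a linear combination of terms

$$\prod_{c=1}^m\frac{\Delta(w_{0c},\dots,w_{kc})}{\prod_a\omega_{ac}(w_{ac})}.$$

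In each term at most $(k+1)kN<m$ arguments lie outside $\{\epsilon_1,\dots,\epsilon_k\}$. So for some $c$, all $k+1$ arguments of $\Delta$ are among the $k$ energies. Two of them coincide, and the term vanishes. This proves Eq. (3.4).

### B. Signed density

Let $\mathcal D$ be the differential operator obtained from $F$ by substituting $u_{aj}\to\theta^{-1}\partial/\partial x_{aj}$, with the coefficients on the left. Choose a smooth probability density $\psi$ on $\mathbb R^d$, with compact support in the set of distinct points. Put $\kappa=\mathcal D^T\psi$, where $\mathcal D^T$ is the formal transpose. Then $\kappa$ is real and smooth, and its support lies in that of $\psi$.

Since $\mathcal D$ is of first order in each variable, we may integrate by parts against a product of absolutely continuous functions. Equation (3.4) gives

$$\int\kappa(x)\prod_{a,j}h(x_{aj})\,dx=0 \tag{3.5}$$

for every absolutely continuous solution $h$ of an equation of the form (2.5). Moreover, every term of $\kappa$ is a derivative with respect to some variable of each group. Thus

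$$\int\kappa(x)\,dx_{a1}\cdots dx_{an}=0\qquad(a=0,\dots,k). \tag{3.6}$$

Let $\kappa^{(k+1)}$ be the $(k+1)$-level function of $\kappa$, that is, the sum of its marginals over all ordered $(k+1)$-tuples of distinct variables. By Eq. (3.6), only tuples with one variable from each group contribute. We define

$$g(s_0,\dots,s_k)=\int\kappa^{(k+1)}(s_0+t,\dots,s_k+t)\,dt. \tag{3.7}$$

To compute $g$, integrate $\kappa^{(k+1)}$ against a smooth symmetric function $f$. Monomials of $\mathcal D$ with more than $k+1$ derivatives annihilate a function of $k+1$ variables, so only the part (3.3) matters. Each sum over $j_a$ in that expression is a divided difference. The Hermite–Genocchi formula states that

$$\sum_j\frac{\phi(x_{aj})}{\omega_a'(x_{aj})}=\frac1{(n-1)!}\Big\langle\phi^{(n-1)}\Big(\sum_j\lambda_{aj}x_{aj}\Big)\Big\rangle,$$

with weights $\lambda_{aj}$ uniformly distributed on the simplex. It follows that

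$$\int f\,\kappa^{(k+1)}=C\int\mathcal Lf\,db,\qquad \mathcal Lf=(\partial_0\cdots\partial_k)^{n-1}\big[\Delta^m\,\partial_0\cdots\partial_kf\big]. \tag{3.8}$$

Here $C>0$, and $b$ is the joint distribution of the $k+1$ convex combinations when $x$ has density $\psi$.

Fix $y\in O$ and concentrate $\psi$ so that group $a$ lies close to $y_a$. Then $g$ is supported in $O$ and its permutations. To see that $g\not\equiv0$, choose non-zero numbers $\zeta_a$ with $\sum_a\zeta_a=0$. Choose also a smooth, symmetric, translation-invariant $f$ that equals $[\sum_a\zeta_a(s_a-y_a)]^d$ near $y$. Then

$$\mathcal Lf(y)=d!\,\Delta(y)^m\prod_a\zeta_a^n\ne0.$$

For sufficiently concentrated $\psi$ the integral (3.8) is therefore non-zero. It equals the integral of $fg$ over configurations modulo translation, so $g\not\equiv0$.

For $k=1$ we have $m=n=2N+1$, and Eq. (3.8) gives

$$g(s)\propto\frac{d^2}{ds^2}\Big[s^{2N+1}\frac{d^{4N}b_1}{ds^{4N}}\Big],\qquad s>0, \tag{3.9}$$

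where $b_1$ is the smooth density of the distance between the two convex combinations. By translating one group and shrinking both, we can let $b_1$ run through the translates of an approximate delta function.

Suppose that a function $f$ as in Theorem 1(c) were orthogonal to all the resulting $g$. Then $(s^{2N+1}f'')^{(4N)}=0$ on $(0,\infty)$ in the sense of distributions, so $f$ agrees there almost everywhere with a real-analytic function. Having compact support, it vanishes almost everywhere, contrary to assumption.

To complete the proof of Theorem 1(b) and (c), it remains to realize a non-zero multiple of each $g$ by an ensemble.

## IV. Level correlations in the large-$M$ limit

A single rearrangement would disappear in the spectral average. We must perform a number of them proportional to $M$ while keeping the density non-negative.

Choose $\ell\ge d$ such that $\kappa$ is supported in $(-\ell/2,\ell/2)^d$. Place $J=\lfloor M/4\ell\rfloor$ windows

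$$I_q=\{s:|s-\bar s_q|\le\ell\},\qquad \bar s_q=qM/J,$$

on the circle, and let $\nu_q$ be the number of levels in $I_q$. Inside $I_q$ we use the coordinate

$$x=(M/\pi)\tan(\pi(s-\bar s_q)/M). \tag{4.1}$$

It is a real Möbius function of the energy, and it tends to $s-\bar s_q$, with all derivatives, as $M\to\infty$.

For each $\nu\ge d$, choose a smooth probability density $\chi_\nu$ with compact support in the set of $\nu-d$ distinct points of $(\ell/2,\ell-1)$. Let $\kappa_\nu$ be the symmetrization of $\kappa\otimes\chi_\nu$, transported to a signed density on $I_q^\nu$ by Eq. (4.1).

The levels in different windows interact. The following property, proved in the appendix, removes this interaction for a positive fraction of the windows.

**Property 2:** There are constants $p_0,c_0>0$ such that, for all large $M$, the distribution (2.2) can be sampled in two stages.

1. The first stage produces all the numbers $\nu_q$, a set of *active* windows with $\nu_q\ge d$, and all levels outside the active windows. Each window is active with the same probability $p_M\ge p_0$.
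2. The second stage fills the active windows independently, with symmetric densities $P_q$ that depend on the first stage and satisfy $P_q\ge c_0|\kappa_{\nu_q}|$.

We define the new ensemble by keeping the first stage and making the replacement

$$P_q\to P_q+\eta\,\kappa_{\nu_q},\qquad 0<\eta\le c_0, \tag{4.2}$$

in the second. The right side is a probability density by Eq. (3.6). We then shift all unfolded levels by an independent amount, uniformly distributed on the circle. The shift does not alter the distribution (2.2).

To check equivalence, condition on the first stage and on the shift. The average of $\prod_jh(E_j)$ factorizes over the active windows. In each of them the energy is a real Möbius function of $x$. For almost every shift, no $\epsilon_e$ corresponds to $x=\infty$. In the coordinate $x$, the function $Q^N/Z$ is then a constant multiple of a function of the same form, so $h$ again satisfies an equation of the form (2.5). By Eq. (3.5), the replacement (4.2) changes none of the factors. Property 1 shows that the new ensemble is $(N,k)$-equivalent to the Lorentzian ensemble.

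To find $R_{k+1}$, expand the product of the densities (4.2) in powers of $\eta$. By Eq. (3.6), a factor $\kappa_{\nu_q}$ contributes to the average of a function of $k+1$ levels only if these levels come one from each group in window $q$. Terms of order $\eta^2$ and higher therefore vanish. After averaging over the first stage and the shift, the change in $R_{k+1}$ is exactly

$$\eta\,p_M\,(J/M)\,g_M,$$

where $g_M$ is the function (3.7) computed after the change of coordinates (4.1). We have $g_M\to g$ uniformly.

Take $\eta=\eta_0M/(p_MJ)$ with $\eta_0=c_0p_0/8\ell$. This is at most $c_0$, because $M/J\le8\ell$. Equation (2.3) follows, with $\eta_0g$ in place of $g$. This completes the proof of Theorem 1.

## V. Threshold for broken time-reversal symmetry

We now prove Theorem 2. The case $M=1$ is trivial, so let $M\ge2$. Let $\mu$ be the difference of two level distributions. For rational functions $f_b=O(x^{M-1})$ without real poles, define

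$$[f_1,\dots,f_M]=\int\frac{\det f_b(x_j)}{\Delta(x_1,\dots,x_M)}\,d\mu(x).$$

The integrand is bounded, as one sees by bringing the $f_b$ to a common denominator. The bracket is multilinear and antisymmetric, and

$$\int\prod_jh(x_j)\,d\mu=[h,xh,\dots,x^{M-1}h]. \tag{5.1}$$

We first show that $(N,1)$-equivalence is the same as the condition

$$[f_1,\dots,f_N,(x-\epsilon)^N,\dots,(x-\epsilon)^{M-1}]=0\quad\text{for all }\epsilon, \tag{5.2}$$

whenever each $f_l$ is a polynomial of degree less than $N$ or a pole $1/(x-z)$ with non-real $z$.

For $\beta=2$ and $k=1$ we have $h=(x-\epsilon)^N/Z$, where $z_l=\epsilon+ia_l$ with arbitrary real $a_l$. Suppose that the integral (5.1) vanishes for these $h$. By analyticity it vanishes for all non-real $z_l$. Being a polynomial in $\epsilon$, it then vanishes for all complex $\epsilon$.

For distinct $z_l$, the polynomials $Z/(x-z_l)$ and $Z(x-\epsilon)^c$, $0\le c<M-N$, form a basis of the polynomials of degree less than $M$. The vanishing of (5.1) is thus the same as Eq. (5.2) with $f_l=(x-\epsilon)^N/(x-z_l)$. For non-real $\epsilon$, differentiation at $z_l=\epsilon$ replaces $f_l$ by any polynomial of degree less than $N$. Subtracting such a polynomial from $(x-\epsilon)^N/(x-z)$ leaves $(z-\epsilon)^N/(x-z)$. This gives Eq. (5.2), which extends to all $\epsilon$ because it is polynomial in $\epsilon$. The converse follows from the same decomposition and continuity in the $a_l$.

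### A. What the channels determine

Suppose that Eq. (5.2) holds. For non-real $z,z'$ consider the antisymmetric polynomial

$$B(y,y')=\int\frac{d\mu(x)}{\Delta(x)}\det\begin{pmatrix}0&0&y^b\\0&0&y'^b\\(x_j-z)^{-1}&(x_j-z')^{-1}&x_j^b\end{pmatrix},$$

where $b=0,\dots,M-1$ labels columns and $j=1,\dots,M$ labels rows. Column operations allow us to measure all powers from an arbitrary origin $\epsilon$. The coefficient of $(y-\epsilon)^a(y'-\epsilon)^b$, $a\ne b$, is then, up to sign, the bracket of the two poles with all powers of $x-\epsilon$ other than $a$ and $b$. By Eq. (5.2) it vanishes if $a,b<N$.

If $B\not\equiv0$, write $B=(y-y')^{2r+1}B_1$ with $B_1(\epsilon,\epsilon)\ne0$ for some $\epsilon$. The coefficient of $(y-\epsilon)^{r+1}(y'-\epsilon)^r$ is then non-zero, so $r+1\ge N$. Hence

$$(y-y')^{2N-1}\ \text{ divides }\ B(y,y'). \tag{5.3}$$

Let $M<2N$. Since $B$ has degree at most $M-1$ in $y$, it vanishes. So every bracket of two poles and $M-2$ polynomials of degree less than $M$ is zero. The same holds with one pole, by comparing powers of $\epsilon$ in

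$$[(x-z)^{-1},x-\epsilon,\dots,(x-\epsilon)^{M-1}]=0.$$

It holds with no pole because $\mu$ has total mass zero.

Now apply Eq. (5.1) to $h=1+t/(x-z)+t'/(x-z')$. Each $x^bh$ is a polynomial of degree less than $M$ plus multiples of the two poles, so the bracket vanishes. Its coefficient of $tt'$ is the Stieltjes transform of the difference $\delta\rho_2$ of the two-level functions. This proves part (a).

For smooth ensembles and arbitrary $M$, write $d\mu=\Delta(x)G(x)\,dx$ with $G$ antisymmetric, and put

$$B_0(y,y';x_1,x_2)=\int\Delta(y,y',x_3,\dots,x_M)\,G(x)\,dx_3\cdots dx_M.$$

This is a polynomial in $y,y'$ whose coefficients are smooth, integrable, and antisymmetric in $x_1,x_2$. Expansion along the first two columns shows that $B$ is a non-zero multiple of the Stieltjes transform of $B_0$ in $x_1,x_2$. Hence $B_0$ also has the divisibility property (5.3). Since

$$\delta\rho_2(E,E')=M(M-1)\,B_0(E,E';E,E'), \tag{5.4}$$

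divisibility gives $2N-1$ powers of $E-E'$, and antisymmetry in the last two arguments gives one more. This proves part (b).

### B. What the channels leave free

Let $M\ge2N$. Choose real, smooth, compactly supported functions $\varphi_1,\varphi_2,\tau_0,\dots,\tau_{M-1}$ such that

$$\int\varphi_1x^b\,dx=\int\varphi_2x^b\,dx=0,\qquad\int\tau_ax^b\,dx=\delta_{ab}\qquad(0\le b<M).$$

Collect them in a row vector $\mathbf v(x)$, and write $\mathbf v[f]=\int f\mathbf v\,dx$. Define

$$G(x)=\sum_{a=0}^{2N-1}(-1)^a\binom{2N-1}a\det\big(\mathbf v[x^a],\mathbf v[x^{2N-1-a}],\mathbf v(x_1),\dots,\mathbf v(x_M)\big).$$

Because $(y-y')^{2N-1}$ is translation invariant, the powers of $x$ in the first two rows may be replaced by powers of $x-\epsilon$ without changing $G$.

For $d\mu=\Delta G\,dx$, the bracket $[f_1,\dots,f_M]$ equals $M!$ times the same sum, with $\mathbf v(x_j)$ replaced by $\mathbf v[f_j]$. In each term, one of the exponents $a$ and $2N-1-a$ lies between $N$ and $M-1$. Every determinant that occurs in Eq. (5.2) therefore has a repeated row, and the condition holds.

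The quotient $G/\Delta$ is smooth and compactly supported, and the Lorentzian level density is $\Delta^2$ times a positive smooth function. Adding a small multiple of $\Delta G$ to it thus gives a smooth, $(N,1)$-equivalent ensemble.

To compute $B_0$, expand $\Delta(y,y',x_3,\dots,x_M)$ along its first two rows and integrate. In the resulting determinants only the rows $\mathbf v(x_1)$ and $\mathbf v(x_2)$ have non-zero entries in the first two columns. One finds

$$B_0=\pm2(M-2)!\,(y-y')^{2N-1}\big[\varphi_1(x_1)\varphi_2(x_2)-\varphi_2(x_1)\varphi_1(x_2)\big].$$

Taking $M$-th derivatives of suitable compactly supported functions, we can arrange $\varphi_1=1$ and $\varphi_2=x$ near the prescribed energy. There Eq. (5.4) is a non-zero multiple of $(E-E')^{2N}$. This proves part (c).

## VI. Conclusion

The passage from the Lorentzian ensemble to the Poisson kernel cannot be reversed for any fixed number of channels. Among invariant ensembles, exact agreement with the Poisson kernel at all energies and couplings is compatible with a limiting two-level function that differs from the Wigner–Dyson one. Joint observation at $k$ energies determines the level correlations up to order $k$, but not those of order $k+1$.

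Additional channels do give additional information. For smooth ensembles with $\beta=2$, two channels fix the coefficient of the quadratic level repulsion, and $N$ channels fix the short-distance expansion of the two-level function below order $2N$. For $\beta=2$ the whole function is fixed precisely when there are more than half as many channels as levels.

The deviation $g$ obtained here is small, and we have not estimated how large it can be for given $N$. The ensembles are constructed for the purpose and are not derived from a microscopic model. The exact threshold in $M$ for $\beta=1,4$ remains open.

## Appendix: Proof of properties 1 and 2

For property 1, note that $S$ and $K$ determine each other. Fix the energies and the matrices $A_e$. Let $\Gamma(W)$ be the difference between the two ensemble averages of

$$\exp\Big(i\sum_e\operatorname{Re\,tr}A_eK(\epsilon_e)\Big).$$

Equivalence means that all these functions $\Gamma$ vanish. Each is bounded and continuous, and by invariance it depends only on $W^\dagger W$.

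Put $W=XT$, where $T$ is an invertible $N\times N$ matrix and $X$ has density proportional to $\exp(-\operatorname{tr}X^\dagger X)$. In the eigenbasis of $H$, the rows $X_j$ are independent, and the exponent is

$$i\sum_jX_j\Big(\sum_e\frac{TA_eT^\dagger}{E_j-\epsilon_e}\Big)X_j^\dagger.$$

The squared modulus of an element of $X$ has a Gamma distribution with shape $\theta$. The average over $X$ is therefore $\prod_jh(E_j)$, with $TA_eT^\dagger$ in place of $A_e$. This proves that the condition in property 1 is necessary.

Conversely, if the condition holds, then

$$\int\Gamma(W)\exp\big(-\operatorname{Re\,tr}(T^\dagger T)^{-1}W^\dagger W\big)\,dW=0$$

for every invertible $T$. This is a Laplace transform in the variable $W^\dagger W$, and it vanishes on the open cone of positive matrices. Hence $\Gamma=0$ almost everywhere, and by continuity everywhere.

For property 2 we use bond variables of the kind introduced by Edwards and Sokal [13]. Write $v(s)=\beta\log|\sin(\pi s/M)|$, and let $\|s\|$ denote distance on the circle. The function $v$ is concave between its singularities, and

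$$|v'(s)|\le4/\|s\|,\qquad|v''(s)|\le10/\|s\|^2.$$

For $s\in I_q$ and $s'\in I_{q'}$ with $q\ne q'$, write

$$v(s-s')=v(s-\bar s_{q'})+v(\bar s_q-s')-v(\bar s_q-\bar s_{q'})+r(s,s').$$

The centers are at least $4\ell$ apart. Therefore $|r|\le\gamma_{qq'}:=40\ell^2/\|\bar s_q-\bar s_{q'}\|^2$, and $\sum_{q'}\gamma_{qq'}$ is bounded uniformly in $M$.

Condition on the numbers $\nu_q$ and on the levels outside all windows. The remaining levels have a density proportional to $\prod_qP_q\prod_{q<q'}e^{U_{qq'}}$. Here $U_{qq'}$ is the sum of $r+\gamma_{qq'}$ over the pairs of levels from the two windows, so that

$$0\le U_{qq'}\le2\nu_q\nu_{q'}\gamma_{qq'}.$$

The probability density $P_q$ on $I_q^{\nu_q}$ is given by

$$P_q\propto\prod_{j<j'}e^{v(s_j-s_{j'})}\prod_je^{V_q(s_j)},\qquad V_q(s)=\sum_{s'\ \rm outside}v(s-s')+\sum_{q'\ne q}\nu_{q'}v(s-\bar s_{q'}).$$

Given all the levels, join each pair of windows by a bond, independently, with probability $1-e^{-U_{qq'}}$. The joint weight of levels and bonds is

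$$\prod_qP_q\prod_{\rm bonds}(e^{U_{qq'}}-1).$$

Given the bonds, a window without a bond is thus independent of all other windows and has density $P_q$.

Put $s_\pm=\bar s_q\pm(\ell-1)$ and

$$Y_q=|V_q'(s_-)|+|V_q'(s_+)|+\sum_{q'}\nu_{q'}\gamma_{qq'}.$$

We show that $Y_q$ is tight, uniformly in $M$. The last sum has bounded mean. Up to an error bounded by that sum, $V_q'(s_\pm)$ equals

$$\sum_{j=1}^Mv'(s_\pm-s_j)-\sum_{s_j\in I_q}v'(s_\pm-s_j).$$

The second term is tight, because $\langle\nu_q\rangle=2\ell$ and the probability of a level within distance $\delta$ of $s_\pm$ is at most $2\delta$.

The first term is $\beta\pi$ times a standard Cauchy variable, by the argument of Refs. [6,7]. Indeed, as a function of $e^{2\pi is/M}$, the expression $M^{-1}\sum_j\cot(\pi(s-s_j)/M)$ maps the unit disc analytically to the lower half-plane, equals $-i$ at the center, and is real on the boundary. By the mean-value property, its characteristic function for uniformly distributed $s$ is $e^{-|t|}$. Translation invariance of Eq. (2.2) gives the same distribution at $s=s_\pm$.

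Next, $\langle\nu_q\rangle\ge2d$, and $\langle\nu_q^2\rangle$ is bounded because $R_2$ converges. By the Paley–Zygmund inequality, the probability of $\nu_q\ge d$ is bounded below. We can therefore choose $\nu_0$, $L$, and $p_1>0$, independent of $M$, such that the event

$$d\le\nu_q\le\nu_0,\qquad Y_q\le L \tag{A1}$$

has probability at least $p_1$. This event depends only on the variables on which we conditioned.

Call window $q$ active if Eq. (A1) holds and the window has no bond. The probability of this is the same for all $q$, and is at least $p_0=p_1e^{-2\nu_0L}$. The first stage of the sampling consists of the numbers $\nu_q$, the bonds, and all levels outside the active windows.

It remains to bound $P_q$ from below in an active window. By concavity and Eq. (A1),

$$V_q(s')\le V_q(s)+2\ell L\qquad\text{for }s\in[s_-,s_+],\ s'\in I_q.$$

The factors $(M/\pi)^\beta e^{v(s_j-s_{j'})}$ are bounded above on $I_q^{\nu_q}$. They are bounded below on the support of $\kappa_{\nu_q}$, where the levels are separated and lie in $[s_-,s_+]$. Hence $P_q$ is bounded below on that support, uniformly in $M$. Since $\nu_q\le\nu_0$, the densities $\kappa_{\nu_q}$ are uniformly bounded, and $P_q\ge c_0|\kappa_{\nu_q}|$ for some $c_0>0$.
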